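# Time-dependent concordance under interval censoring: a model-free estimator and its optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-dependent Uno's C-index measures the discrimination of a non-linear survival model from right-censored data. Its extension to interval-censored data was left open. We construct such an extension and determine how accurate any extension can be. Our weights solve a convex problem in the visit times, and no model is fitted for the visits or the events. Consider $n$ individuals with about $K$ irregular visits each, a fixed fraction of whom are seen at the end of follow-up. If event densities are bounded, the minimax error is of order $n^{-1/2}+N^{-2/5}$ for every non-trivial model whose ranking changes gradually or not at all. It is of order $n^{-1/2}+N^{-1/3}$ for every model whose ranking changes abruptly. Here $N$ is $nK^2$ times an explicit logarithmic factor. We also find the optimal rates for Hölder densities and, for an arbitrary visit schedule, the optimal worst-case error over models with crossing curves.

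## 1 Introduction

Survival prediction has moved from the proportional hazards (PH) model [1] to neural networks and forests, whose predicted curves may cross. These models are commonly compared and tuned by their concordance: the probability that, of two individuals, the one who fails first was predicted to be at higher risk.

For right-censored data the estimation of this probability is well understood. Harrell's C-index [2] counts the pairs whose order is observed. Antolini et al. [3] allow for crossing curves by comparing predictions at the earlier event time. Uno et al. [4] remove the influence of censoring by inverse probability of censoring weighting (IPCW). Faruk, Palczewski and Aivaliotis [5] combine these ideas in time-dependent Uno's C-index and prove its convergence. Related work treats ranking by the hazard [6] and dependent right censoring [7].

Many events, such as infection or tumour progression, are detected only at visits, so their times are interval-censored. Faruk et al. name the extension of their index to such data as an open problem. The difficulty is that the earlier event time is never observed, so there are no fully observed pairs to reweight. Discrimination measures for such data were studied by Tsouprou [8]. Wu and Cook [9] estimate predictive accuracy at a landmark time by imputation and by weights from a fitted multistate model. Wu et al. [10] estimate the time-dependent area under the ROC curve by sieve maximum likelihood. We know of no result on the best attainable accuracy for the concordance.

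This paper solves the interval-censored problem for visits independent of events and covariates, which is the analogue of the censoring assumption in [4,5]. There are three results.

1. We construct a weighted count of pairs that is consistent for every measurable model, provided no stretch of the follow-up is always unvisited.
2. For every visit schedule, its error is at most a constant times an explicit quantity $\omega$. No estimator improves on this order for all models with at most one crossing.
3. For random schedules with $K$ visits we find the exact minimax order, model by model and uniformly in $K$. Without smoothness, the root-$n$ rate is lost even when the evaluated model is a PH model. It is recovered with about $n^{1/8}$ irregular visits per individual, whereas a common grid needs at least order $n^{1/2}$.

The closest theory concerns linear functionals without covariates. A distribution function can be estimated at a point at rate $n^{-1/3}$ from one visit [11], and at rate $(n\log n)^{-1/3}$ from two visits that may be close together [12,13]. Our harmonic weighting of short intervals follows Birgé [12]. The duality behind $\omega$ is that of Donoho and Liu [14]; Polyanskiy and Wu [15] give modulus characterisations for one and two visits. Choosing weights by balance constraints is familiar from causal inference [16].

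Concordance, however, is a quadratic functional. Our exponent for gradual models is the one that the formula of Bickel and Ritov [17] for integrated squared derivatives would give for half a derivative. We use their method of random perturbations, and a second-order bias correction in the spirit of Robins et al. [18].

Section 2 presents the framework, the estimator and the theorems. Section 3 applies them to study design and tuning, and Section 4 discusses their scope. Proofs are in Appendix A.

## 2 Discrimination measures

We scale time so that follow-up ends at $T_{max}=1$. Individual $i$ has covariates $Z_i$ with law $\mu$, an event time $T_i>0$, and a finite set $V_i\subset(0,1]$ of visit times. We observe $Z_i$, $V_i$, and whether the event has occurred by each visit.

Nothing below depends on the value of an event time beyond 1, so we replace any such time by an independent uniform variable on $(1,2)$. The visits cut $(0,2)$ into *gaps*, and the data reveal which gap contains $T_i$.

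Let $f(t\mid z)$ and $\bar F(t\mid z)$ be the true conditional density and survival function. Fix $M\ge4$ and $0\le\alpha\le1$. The class $\mathcal F_\alpha$ consists of those $f$ for which
$$f\le M,\qquad |f(t\mid z)-f(s\mid z)|\le M|t-s|^\alpha\quad(0<s<t<1),\qquad \mathbb P(T\le1)\ge1/M .$$
The case $\alpha=0$ imposes no smoothness in time. No smoothness in $z$ is ever required. We assume:

- **(R1)** The pairs $(Z_i,T_i)$ are i.i.d. with $f\in\mathcal F_\alpha$.
- **(R2)** The schedule $(V_1,\dots,V_n)$ is independent of these pairs.

The model $S(t;z)$ under evaluation is fixed and need not be correct. We write $(Z,T)$ and $(Z',T')$ for two independent individuals.

### 2.1 Existing Discrimination Measures

Put $q_t(z,z')=\mathbf 1\{S(t;z)<S(t;z')\}$. The target of [3,5] is
$$\mathrm C=\mathbb P\big[S(T;Z)<S(T;Z')\mid T<T',\,T<1\big]=\frac{U(q)}{U(1)},$$
where
$$U(q)=\mathbb E\int_0^1q_t(Z,Z')f(t\mid Z)\bar F(t\mid Z')\,dt .\tag{1}$$
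Note that $U(1)=\{1-\mathbb P(T>1)^2\}/2\ge1/(2M)$.

With independent right-censoring times $D,D'$ and $\pi(t)=\mathbb P(D>t)$, time-dependent Uno's C-index rests on the identity
$$U(q)=\mathbb E\Big[q_T(Z,Z')\,\frac{\mathbf 1\{T<D\wedge1\}}{\pi(T)}\,\frac{\mathbf 1\{T<T'\wedge D'\}}{\pi(T)}\Big].\tag{2}$$
Each pair receives an event weight times an at-risk weight. Under interval censoring none of the three factors in (2) need be observed.

**Remark 1.** All our results hold for any measurable kernel $q$ with values in $[0,1]$. They therefore cover half credit for ties, fixed risk scores, and the hazard-based index of [6].

The attainable accuracy depends on how the predicted ranking changes over time.

**Definition 1.** A model is called

- *non-trivial* if $q_t(z,z')\ne q_t(z',z)$ on a set of positive $dt\otimes\mu\otimes\mu$ measure;
- *gradual* if $\mathbb E|q_t(z,Z')-q_s(z,Z')|\le L|t-s|$ for all $z$ and all $s,t\in(0,1)$;
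- *of finite variation* if the total variation of $t\mapsto q_t(z,z')$ on $(0,1)$ is at most $J(z,z')$, where $\mathbb EJ(Z,Z')^2\le L^2$;
- *abrupt* if it has finite variation and $\mathbb P[q_{\tau-}(Z,Z')\neq q_{\tau+}(Z,Z')]>0$ for some $\tau\in(0,1)$.

**Remark 2.** Every fixed risk score, and hence the ranking of a PH model, is gradual with $L=0$. More generally, suppose the ranking is by a score that is $\lambda$-Lipschitz in time and has a density at most $\lambda'$ at each time. A pair can change order between $s$ and $t$ only if its scores at $s$ differ by at most $2\lambda|t-s|$. The model is therefore gradual with $L=4\lambda\lambda'$.

In contrast, discrete-time networks and forests predict step functions on a common grid. Such a model is abrupt unless its ranking never changes.

### 2.2 Interval-Censored C-index

We keep the product structure of (2), but choose the weights to balance the observed schedule. Let $\eta=1/B$ and $t_b=b\eta$ for $b=0,\dots,B$. A *weight system* $w$ consists of functions
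$$w_i=(w_{i0},\dots,w_{iB})^\top:(0,2)\to\mathbb R^{B+1}$$
that are constant on the gaps of $V_i$. Thus $w_i(T_i)$ is observed. Put $\Gamma(w)=\sum_i\int_0^2w_iw_i^\top dt$ and $\mathsf I_0=\operatorname{diag}(0,1,\dots,1,0)$.

**Definition 2.** A weight system is *$(\eta,\nu)$-admissible* if

- **(W1)** $\big\|\sum_iw_{ib}-\mathbf 1_{(t_b,2)}\big\|_{L^1}\le5\eta$ for every $b$;
- **(W2)** $w=u+v$, where $\Gamma(u)_{bb}\le\eta^2$ for every $b$ and $\Gamma(v)\preceq(\nu/\eta)\mathsf I_0$.

These constraints are convex and involve only the visit times. Condition (W1) says that the weighted sample represents those at risk at $t_b$. Condition (W2) splits the noise into a uniformly small part and a part no larger than white noise of level $\nu$.

Let $\bar q_b$ be the average of $q_t$ over $I_b=(t_{b-1},t_b)$. For a given pair of covariate values, define the bilinear form
$$Q(x,y)=\sum_{b=1}^B\bar q_b\,(x_{b-1}-x_b)\,y_b .$$
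When $x=w_i(T_i)$ and $y=w'_j(T_j)$, the difference $x_{b-1}-x_b$ is an event weight and $y_b$ is an at-risk weight.

To exploit smoothness we use two versions of $Q$. Version $k=1$ is for models of finite variation and version $k=2$ is for gradual models. In version 2, replace $\alpha$ by $\min(\alpha,1/4)$; this only enlarges $\mathcal F_\alpha$. Set
$$a_1=\frac{1+\alpha}{3+2\alpha},\qquad a_2=\frac{2+4\alpha}{5+4\alpha},\qquad m=\big\lceil\tfrac12\eta^{-k\alpha/(1+k\alpha)}\big\rceil .$$

Split $\{0,\dots,B\}$ into at least two consecutive blocks with sizes in $[m,2m)$. Let $\mathsf Ax$ be obtained by placing the block means of $x$ at the block midpoints and interpolating linearly, with linear extrapolation at the ends. Define
$$Q_1(x,y)=Q(\mathsf Ax,y),\qquad Q_2(x,y)=Q(x,y)-Q(x-\mathsf Ax,\,y-\mathsf Ay).$$
For $\alpha=0$ the matrix $\mathsf A$ is the identity, and $Q_1=Q_2=Q$.

Given two weight systems $w,w'$, the *interval-censored C-index* is
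$$\widehat{\mathrm C}=\frac{\widehat U(q)}{\widehat U(1)},\qquad \widehat U(q)=\sum_{i\ne j}Q_k\big(w_i(T_i),w'_j(T_j)\big),\tag{3}$$
where the term $(i,j)$ uses the covariates $(Z_i,Z_j)$. We clip the ratio to $[0,1]$ and set it to $1/2$ if the denominator vanishes.

**Theorem 1 (Error of the Interval-Censored C-index).** *Assume (R1–R2) and condition on the schedule. Let $k=1$ and the model have finite variation, or let $k=2$ and the model be gradual. Suppose that $w,w'$ are either both $(\eta,0)$-admissible, or both $(\eta,\eta^{1/a_k})$-admissible and supported on disjoint sets of individuals. Then*
$$\{\mathbb E(\widehat{\mathrm C}-\mathrm C)^2\}^{1/2}\le c\,\eta,$$
*where $c$ depends only on $M$ and $L$.*

*For an arbitrary measurable model, $\alpha=0$ and $(\eta,0)$-admissible weights, the error has a bound that depends only on $q,\mu,M,\eta$ and tends to zero with $\eta$.*

The theorem tells us to use the finest feasible grid. This defines three estimators.

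- $\widehat{\mathrm C}^{(0)}_n$ uses $Q$, takes $w=w'$, and takes the largest $B\le n$ for which an $(\eta,0)$-admissible system exists.
- $\widehat{\mathrm C}^{(k)}_n$, for $k=1,2$, splits the sample into halves. It takes the largest $B\le n$ for which each half carries an $(\eta,\eta^{1/a_k})$-admissible system.

In each case we choose the admissible system of least norm. The value $B=1$ is always feasible, with zero weights. None of the estimators uses $\mu$, $M$, $L$ or the law of the visits.

**Corollary 1 (Convergence).** *Assume (R1–R2), with i.i.d. $V_i$. If every open subinterval of $(0,1)$ contains a visit with positive probability, then $\widehat{\mathrm C}^{(0)}_n\to\mathrm C$ in mean square for every measurable model. If some open subinterval is almost surely unvisited, then $\mathrm C$ is not identified for any model that is non-trivial on that subinterval.*

### 2.3 Relationship between the Visit Schedule and the Attainable Accuracy

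For a given model and covariate law, define the minimax error
$$\mathcal R_\alpha=\inf_{\widetilde{\mathrm C}}\ \sup_{f\in\mathcal F_\alpha}\{\mathbb E(\widetilde{\mathrm C}-\mathrm C)^2\}^{1/2}.$$
The competing estimators may use $\mu$ and the law of the schedule.

First consider an arbitrary fixed schedule. Let $\omega$ be the largest value of $\max_{t\le1}|\phi(t)|$ over 1-Lipschitz functions with $\phi(0)=\phi(2)=0$ and
$$\sum_{i=1}^n\ \sum_{\text{gaps }(s,s')\text{ of }V_i}\frac{\{\phi(s')-\phi(s)\}^2}{s'-s}\le1 .\tag{4}$$
This is the size of the largest change in a survival curve that the schedule cannot detect.

**Theorem 2 (Optimality for an Arbitrary Schedule).** *Assume (R1) with $\alpha=0$ and fix any schedule. For every model of finite variation, the root mean squared error of $\widehat{\mathrm C}^{(0)}_n$ is at most $c\,\omega$, where $c$ depends only on $M$ and $L$. Conversely, there is a two-group model whose curves cross at most once and for which $\mathcal R_0\ge c'\omega$, with an absolute constant $c'>0$.*

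Theorem 2 concerns the hardest model. To obtain the answer for each model, let the $V_i$ be i.i.d. copies of a random set $V$. Its law is described by a visit frequency $K\ge1$, a minimum spacing $\delta\ge0$ and a regularity constant $\kappa\ge3$. Below, $I$ and $I'$ are subintervals of $(0,1)$.

- **(V1)** $\mathbb P(1\in V)\ge1/\kappa$. The expected number of visits in $I$ is at most $\kappa K|I|$. If $|I|\le1/(\kappa K)$, then $I$ contains a visit with probability at least $K|I|/\kappa$.
- **(V2)** Visits in $(0,1)$ are at least $\delta$ apart. The expected number of ordered pairs of distinct visits in $I\times I'$ is at most $\kappa K^2|I||I'|$.
- **(V3)** One of the following holds.
  - (a) $K=1$ and $\delta\ge1/\kappa$.
  - (b) $\delta\le1/(10\kappa K)$. Moreover, whenever $I,I'$ are disjoint and all distances between their points lie in $[2\delta,1/(\kappa K)]$, some gap has one end in each with probability at least $K^2|I||I'|/\kappa$.

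The first part of (V1) corresponds to the positivity condition at $T_{max}$ in [5]. Define the effective sample size
$$N=nK^2\ell,\qquad \ell=\log\Big(e+\min\Big\{n,\frac1{K\delta}\Big\}\Big).$$

**Theorem 3 (Optimal Rates).** *Assume (R1–R2) and (V1–V3), with $K\le n^{1/3}$, and let the model be non-trivial. The following hold for $n\ge n_0$.*

*(i) If the model is gradual, then*
$$\mathcal R_\alpha\asymp n^{-1/2}+N^{-\frac{2+4\alpha}{5+4\alpha}},$$
*and $\widehat{\mathrm C}^{(2)}_n$ attains this order. The lower bound holds for every non-trivial model.*

*(ii) If the model is abrupt, then*
$$\mathcal R_\alpha\asymp n^{-1/2}+N^{-\frac{1+\alpha}{3+2\alpha}},$$
*and $\widehat{\mathrm C}^{(1)}_n$ attains this order. The upper bound holds for every model of finite variation.*

*The constants and $n_0$ depend only on $q,\mu,M,\alpha,\kappa$. In particular, $K$, $\delta$ and the law of $V$ may vary with $n$.*

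**Remark 3.** The two rates have different causes. An abrupt change of ranking makes $\mathrm C$ depend on the true survival curves at one instant, and such values are hard to estimate. A gradual model avoids this. However, the curves of two groups can oscillate out of phase by amounts too small to detect, and their contributions to (1) then add up with the same sign.

## 3 Applications

### 3.1 Standard Designs

In each design below, a fixed fraction of individuals also has a visit at $T_{max}$.

One visit with a density bounded above and away from zero, that is, current status data, satisfies (V1–V3) with $K=\delta=1$.

Next take $K\ge2$ independent visits with a density in $[1/\kappa_0,\kappa_0]$. Conditions (V1–V2) are immediate with $\delta=0$. For (V3b), place one visit in $I$, one in $I'$, and the others outside the convex hull of $I\cup I'$. This has probability at least
$$K(K-1)\kappa_0^{-2}|I||I'|\{1-\kappa_0/(\kappa K)\}^{K-2},$$
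which suffices for large $\kappa$. For $\alpha=0$, Theorem 3 gives the following orders.

| Design | Gradual models | Abrupt models |
|---|---|---|
| One visit | $n^{-2/5}$ | $n^{-1/3}$ |
| Fixed $K\ge2$ | $(n\log n)^{-2/5}$ | $(n\log n)^{-1/3}$ |
| Growing $K$ | $n^{-1/2}+(nK^2\log n)^{-2/5}$ | $n^{-1/2}+(nK^2\log n)^{-1/3}$ |

With a fixed visit law, the concordance of a gradual model is root-$n$ estimable exactly when $\alpha\ge1/4$. That of an abrupt model is not root-$n$ estimable for any $\alpha\le1$.

It also follows that (2) has no analogue for these designs, even when the visit law is known. Suppose a function of two individuals' data had mean $U(q)$ and bounded variance throughout $\mathcal F_0$. Its U-statistic would estimate $U(q)$ at the root-$n$ rate. The visits at $T_{max}$ do the same for $U(1)$, and this contradicts Theorem 3.

### 3.2 Choosing the Number of Visits

Let $\alpha=0$, with independent visit times. The complete-data rate $n^{-1/2}$ is attainable exactly when
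$$K\gtrsim \frac{n^{1/8}}{\sqrt{\log n}}\quad\text{(gradual models)},\qquad K\gtrsim \frac{n^{1/4}}{\sqrt{\log n}}\quad\text{(abrupt models)}.$$
If everyone is instead seen at $1/K,2/K,\dots,1$, then $\mathcal R_0\gtrsim1/K$ for large $K$ and every non-trivial model (Appendix A.4). Such a grid needs $K\gtrsim n^{1/2}$. Irregular visits therefore save a polynomial factor, and rounding them to common periods can discard this gain.

### 3.3 Comparing and Tuning Models

The weights do not depend on the predictions, so one system serves all candidates of a given type. Selecting the largest estimate among $p$ candidates loses at most $2c\sqrt p\,\eta$ in expected concordance, by Theorem 1.

Two models with kernels $q,q'$ can be compared through the kernel $(1+q-q')/2$. If this kernel is non-trivial, the lower bound in Theorem 3(i) applies to the difference of their concordances. Evaluating both on the same data does not restore the root-$n$ rate.

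## 4 Discussion

The target of time-dependent Uno's C-index can be estimated from interval-censored data without modelling the visits or the events. The dimension of the covariates does not affect the rate, because no conditional survival curve is estimated. The rate is set by the visit schedule, the smoothness of the event density in time, and the way the predicted ranking changes.

The results have limits. Visits must be independent of events and covariates, and all visit times must be recorded, including those after the event. The versions with $\alpha>0$ take $\alpha$ as an input. For models of finite variation that are neither gradual nor abrupt, we only place the error between the two rates of Theorem 3. We have not optimised constants or studied numerical performance.

## Appendix A Proofs

The symbols $\lesssim$ and $O(\cdot)$ hide constants with the dependence allowed in the statement being proved. We write $\|\cdot\|_F$ for the Frobenius norm and $\mathbb E'$ for expectation over $Z'$ alone.

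### A.1 Error of the Interval-Censored C-index

*Proof of Theorem 1.* Let $\nu$ be $0$ or $\eta^{1/a_k}$, according to the case. Distinguishing whether $|\widehat U(1)-U(1)|\le U(1)/2$ gives
$$|\widehat{\mathrm C}-\mathrm C|\le4M\{|\widehat U(q)-U(q)|+|\widehat U(1)-U(1)|\}.$$
The constant kernel is both gradual and of finite variation, so it suffices to bound $\widehat U(q)-U(q)$.

**Step 1: the kernel.** Put
$$\Delta_b=|\bar q_{b+1}-\bar q_b|,\qquad J_\eta=\sum_{b=1}^{B-1}\Delta_b,\qquad R_\eta=\sum_{b=1}^B\int_{I_b}|q_t-\bar q_b|\,dt .$$
Finite variation gives $J_\eta\le J$ and $R_\eta\le\eta J$. For a gradual model, $\mathbb E'\Delta_b\le L\eta$ and $\mathbb ER_\eta\le L\eta$. For any measurable kernel, $\eta J_\eta$ and $R_\eta$ are at most 1 and tend to zero pointwise, by continuity of translation in $L^1$.

Let $(\nabla x)_b=x_{b-1}-x_b$ for $b\ge1$, and $(\nabla x)_0=0$. Let $\mathsf q=\operatorname{diag}(0,\bar q_1,\dots,\bar q_B)$, so that $Q(x,y)=x^\top\nabla^\top\mathsf qy$. With $\bar q_0=\bar q_{B+1}=0$,
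$$(\nabla^\top\mathsf qy)_b=\bar q_{b+1}y_{b+1}-\bar q_by_b .\tag{5}$$

Call $y$ *tame* if $\|y\|_\infty\lesssim1$ and $\|\nabla y\|_\infty\lesssim\eta$. For tame $y$, the entries (5) are $O(\eta+\Delta_b)$ when $0<b<B$. The two end entries are at most $\|y\|_\infty$ in absolute value. Hence $\|\nabla^\top\mathsf qy\|_1\lesssim1+J_\eta$, and
$$|Q(x,y)|\lesssim(1+J_\eta)\|x\|_\infty\quad(y\text{ tame}),\qquad |Q(x,y)|\le\eta^{-1}\|\nabla x\|_\infty\|y\|_\infty .\tag{6}$$

**Step 2: the smoother.** Put $h=m\eta\asymp\eta^{1/(1+k\alpha)}$. The interpolating hat functions are bounded by 2 and have slopes at most $1/m$. Therefore $\mathsf A$ reproduces affine sequences, vanishes for $|b-c|>4m$, and satisfies
$$|\mathsf A_{bc}|\lesssim m^{-1},\qquad|(\nabla\mathsf A)_{bc}|\lesssim m^{-2}.\tag{7}$$
If $y$ is tame, subtracting a constant locally shows that $\mathsf Ay$ is tame and $\|y-\mathsf Ay\|_\infty\lesssim h$.

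From now on let $x_b=\bar F(t_b\mid Z)$ and $y_b=\bar F(t_b\mid Z')$. Subtract from $\bar F$ its tangent at $t_b$, or its value there if $\alpha=0$. Within distance $O(h)$, the remainder is $O(h^{1+\alpha})$ and has derivative $O(h^\alpha)$. Thus
$$\|x-\mathsf Ax\|_\infty\lesssim h^{1+\alpha},\qquad\|\nabla(x-\mathsf Ax)\|_\infty\lesssim\eta h^\alpha,\tag{8}$$
and the same holds for $y$.

The matrices of $Q_1$ and $Q_2$ are
$$\mathsf H_1=\mathsf A^\top\nabla^\top\mathsf q,\qquad\mathsf H_2=\mathsf H_1+(\mathsf I-\mathsf A)^\top\nabla^\top\mathsf q\mathsf A .$$
Their absolute row and column sums are $O(1)$, since this is true of each factor.

**Step 3: bias.** For all $i,j$, including $i=j$, put $\psi_{ij}=w_i(T)^\top\mathsf H_k(Z,Z')w'_j(T')$. Let
$$\bar x=\sum_i\mathbb E[w_i(T)\mid Z],\qquad \bar y=\sum_j\mathbb E[w'_j(T')\mid Z'].$$
By (W1), $\|\bar x-x\|_\infty$ and $\|\bar y-y\|_\infty$ are at most $5M\eta$. All four vectors are therefore tame. Moreover,
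$$\mathbb E\widehat U(q)=\mathbb EQ_k(\bar x,\bar y)-\sum_i\mathbb E\psi_{ii}.$$
The last sum vanishes for disjoint supports. If $\nu=0$, the Cauchy–Schwarz inequality bounds its absolute value by
$$M\,\mathbb E\sum_{b,c}|(\mathsf H_k)_{bc}|\{\Gamma(w)_{bb}\Gamma(w')_{cc}\}^{1/2}\lesssim\eta .$$

In (1), replace $q_t$ by $\bar q_b$ and then $\bar F(t\mid Z')$ by $y_b$ on each $I_b$. This gives $|U(q)-\mathbb EQ(x,y)|\le M(\mathbb ER_\eta+\eta)$. By (6),
$$Q(\bar x,\bar y)-Q(x,y)=Q(\bar x-x,\bar y)+Q(x,\bar y-y)=O\big(\eta(1+J_\eta)\big).$$
Next write $\bar x-\mathsf A\bar x=(x-\mathsf Ax)+O(\eta)$. Note that $\bar y-\mathsf A\bar y$ is tame and is $O(h^{1+\alpha}+\eta)$. By (6) and (8),
$$|(Q_1-Q)(\bar x,\bar y)|\lesssim(1+J_\eta)(h^{1+\alpha}+\eta),\qquad|(Q_2-Q)(\bar x,\bar y)|\lesssim h^{1+2\alpha}+\eta(1+J_\eta).$$

**Step 4: variance.** Decompose each summand of $\widehat U(q)$ into its mean, two centred one-variable terms and a degenerate term. Degenerate terms from different unordered pairs are orthogonal. Adding the missing terms $i=j$ to the one-variable sums costs at most a multiple of $\sum_i\mathbb E\psi_{ii}^2$. Hence $\operatorname{Var}\widehat U(q)\lesssim\Sigma_1+\Sigma_2+\Sigma_3$, where
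$$\Sigma_1=\mathbb E\,g^\top\Gamma(w)g,\qquad\Sigma_2=\mathbb E\,g'^\top\Gamma(w')g',\qquad\Sigma_3=\sum_{i,j}\mathbb E\psi_{ij}^2 .$$
Here $g=\mathbb E[\mathsf H_k\bar y\mid Z]$ and $g'=\mathbb E[\mathsf H_k^\top\bar x\mid Z']$, and we used $f\le M$. By (W2),
$$g^\top\Gamma(w)g\le2\eta^2\|g\|_1^2+2(\nu/\eta)\|\mathsf I_0g\|_2^2,\tag{9}$$
and likewise for $g'$ and $w'$.

Every entry of $\mathsf H_k^\top\bar x$ is $O(\eta)$, because $\bar x$ and $\mathsf A\bar x$ are tame. Thus $\Sigma_2\lesssim\eta^2+\nu$.

For $k=1$ we have $g=\mathsf A^\top\mathbb E'[\nabla^\top\mathsf q\bar y]$. The rows of $\mathsf A$ have $\ell^1$ norm $O(1)$ and $\ell^2$ norm $O(m^{-1/2})$. By (9),
$$\Sigma_1\lesssim(1+\mathbb EJ_\eta^2)(\eta^2+\nu/h).$$

For $k=2$ we have
$$g=\mathsf A^\top\mathbb E'[\nabla^\top\mathsf q(\bar y-\mathsf A\bar y)]+\mathbb E'[\nabla^\top\mathsf q\mathsf A\bar y].$$
Since the model is gradual, both expectations have interior entries $O(\eta)$. Their end entries are $O(h)$ and $O(1)$, respectively. By (7), an end entry of the first contributes $O(h/m)=O(\eta)$ to each entry of $g$. Therefore $\|g\|_1\lesssim1$ and $\|\mathsf I_0g\|_2^2\lesssim\eta$, so $\Sigma_1\lesssim\eta^2+\nu$.

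Finally, $\Sigma_3\le M^2\,\mathbb E\operatorname{tr}\{\mathsf H_k^\top\Gamma(w)\mathsf H_k\Gamma(w')\}$. For both systems use $\Gamma(w)\preceq2\Gamma(u)+2(\nu/\eta)\mathsf I$ and $|\Gamma(u)_{bc}|\le\eta^2$. The bounds on row and column sums give
$$\Sigma_3\lesssim\eta^4B^2+\nu\eta B+(\nu/\eta)^2\,\mathbb E\|\mathsf H_k\|_F^2 .$$
By (7), $\|\mathsf H_1\|_F^2\le\|\nabla\mathsf A\|_F^2\lesssim Bm^{-3}$. By (5), an interior row $b$ of $\nabla^\top\mathsf q\mathsf A$ has squared norm $O(m^{-3}+\Delta_b/m)$, and an end row has squared norm $O(1/m)$. So $\|\mathsf H_2\|_F^2\lesssim Bm^{-3}+(1+J_\eta)/m$. It follows that
$$\Sigma_3\lesssim\eta^2+\nu+\nu^2h^{-3}+\mathbf 1\{k=2\}\,\nu^2/(\eta h).$$

**Step 5: conclusion.** For $k=1$, the root mean squared error is at most a multiple of
$$\mathbb ER_\eta+(1+\mathbb EJ_\eta^2)^{1/2}\big(\eta+h^{1+\alpha}+\sqrt{\nu/h}\big)+\nu h^{-3/2}.$$
Here $\eta\asymp h^{1+\alpha}$ and $\nu\lesssim h^{3+2\alpha}$. By Step 1 the bound is $O(\eta)$ under finite variation. If $\alpha=\nu=0$, it tends to zero for every measurable kernel by dominated convergence.

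For $k=2$, the bound is a multiple of
$$\eta+h^{1+2\alpha}+\sqrt\nu+\nu h^{-3/2}+\nu(\eta h)^{-1/2}.$$
Here $\eta\asymp h^{1+2\alpha}$, $\nu\lesssim h^{5/2+2\alpha}$ and $\alpha\le1/4$. Each term is $O(\eta)$. ∎

*Proof of the convergence in Corollary 1.* Fix $B$ and take $w_{i0}=1/n$. For $b\ge1$, let $n_b$ be the number of individuals with a visit in $I_b$. For each of them choose one such visit $s$ and put
$$w_{ib}=\mathbf 1_{(s,2)}/n_b ,\tag{10}$$
and give the others weight zero. The error in (W1) is at most $\eta$, and $\Gamma(w)_{bb}\le2/n_b\to0$ almost surely. Each fixed $B$ is thus eventually feasible, so the selected $\eta$ tends to zero almost surely. Apply Theorem 1 and dominated convergence. The statement on identification is proved in A.4. ∎

### A.2 Optimality for an Arbitrary Schedule

We use two elementary facts. First, total variation distance is at most $\frac12\sqrt{\chi^2}$. Second, suppose two data laws are within total variation $1/2$. Then, under one of them, any estimator has root mean squared error at least a quarter of the difference between their parameters.

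*Proof of Theorem 2.* The function $(2n)^{-1/2}\min(t,2-t)$ satisfies (4), so $\omega\ge(2n)^{-1/2}$. Let $\Pi_i$ average a function over the gaps of $V_i$, and put $\mathcal E(g)=\sum_i\|\Pi_ig\|_{L^2}^2$. The left side of (4) is $\mathcal E(\phi')$.

**Upper bound.** Define a seminorm on $L^1(0,2)$ by
$$\|\psi\|_*=\min\Big\{\Big\|\psi-\sum_iw_i\Big\|_{L^1}+\Big(\sum_i\|w_i\|_{L^2}^2\Big)^{1/2}:\ w_i=\Pi_iw_i\Big\}.$$
Fix $\psi=\mathbf 1_{(t,2)}$ with $t\le1$. By the Hahn–Banach theorem there is $g\in L^\infty$ with $\int g\psi=\|\psi\|_*$ and $|\int g\chi|\le\|\chi\|_*$ for all $\chi$. Since $\|\chi\|_*\le\|\chi\|_{L^1}$, we have $|g|\le1$. Taking $\chi=\sum_i\Pi_ig$ gives $\mathcal E(g)\le\mathcal E(g)^{1/2}$, so $\mathcal E(g)\le1$.

Let $\bar g=\frac12\int g$. Then $\mathcal E(g)=\mathcal E(g-\bar g)+2n\bar g^2$. Hence $|\bar g|\le\omega$, and $\frac12\int_0^\cdot(g-\bar g)$ is a competitor in the definition of $\omega$. This gives $\|\psi\|_*\le2\omega+2|\bar g|\le4\omega$.

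An $(\eta,0)$-admissible system therefore exists whenever $\eta\ge4\omega$. The value $B=\max\{1,\lfloor1/(4\omega)\rfloor\}\le n$ is feasible, so the selected $\eta$ is at most $8\omega$. Apply Theorem 1.

**Lower bound.** Let $\phi$ attain $\omega$. We may take it linear on $[1,2]$, since this does not affect (4). Take two equally likely groups with densities $f_\pm=\frac12\pm\frac14\phi'$. Their survival functions are $\bar F_\pm=\bar F_0\mp\phi/4$, where $\bar F_0(t)=1-t/2$.

Compare this population with the one in which the two densities are exchanged. Both belong to $\mathcal F_0$ and have $U(1)=3/8$. Relative to $f\equiv1/2$, both data laws satisfy
$$\chi^2=\prod_i\big(1+\tfrac18\|\Pi_i\phi'\|_{L^2}^2\big)-1\le e^{1/8}-1 .$$
They are therefore within total variation $1/2$ of each other.

Consider a model that ranks the first group as riskier before $\tau\in(0,1]$ and the second as riskier afterwards. The two values of $U(q)$ differ by $\{2R(\tau)-R(1)\}/4$, where
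$$R(\tau)=\int_0^\tau(f_+\bar F_--f_-\bar F_+)\,dt=\frac12\int_0^\tau\bar F_0^2\,(\phi/\bar F_0)'\,dt .$$
Thus $\phi/\bar F_0=2\int_0^\cdot\bar F_0^{-2}\,dR$. Since $\bar F_0^{-2}$ increases from 1 to 4 on $[0,1]$, integration by parts gives $\omega\le14\max|R|$. Also $\max_\tau|2R(\tau)-R(1)|\ge\max|R|$, because $R(\tau)$ is the average of the values of $2R-R(1)$ at $\tau$ and at 1. For some $\tau$ the two concordances differ by at least $\omega/21$, which proves the claim. ∎

### A.3 Construction of the Weights

**Lemma 1 (Existence of Admissible Weights).** *Assume (V1–V3) and $K\le n^{1/3}$. Let $a\in[1/3,1/2]$ and $r=\max(n^{-1/2},N^{-a})$. There are constants $\Lambda$ and $n_0$, depending only on $a$ and $\kappa$, with the following property. For $n\ge n_0$ and $B=\lfloor1/(\Lambda r)\rfloor$, any fixed set of at least $n/3$ individuals carries an $(\eta,\eta^{1/a})$-admissible system with probability at least $1-1/n$.*

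*Proof.* We have $\Lambda r\le\eta\le2\Lambda r$. Since $N\ge nK^2$ and $a\ge1/3$, also $Kr\le n^{-1/6}$. It suffices to obtain (W1) together with
$$\Gamma(u)_{bb}\lesssim r^2,\qquad\Gamma(v)\preceq O(r^{1/a}/\eta)\,\mathsf I_0,\tag{11}$$
where the constants do not depend on $\Lambda$. We then choose $\Lambda$, and finally $n_0$.

The proof uses $O(n)$ binomial counts. Each is compared with a bound on its mean that grows at least as a positive power of $n$. By Chernoff's inequality, all the stated count bounds hold together with probability at least $1-1/n$.

For $b=0$, use equal constant weights summing to 1. For $b=B$, average $\mathbf 1_{(1,2)}$ over the $\gtrsim n$ individuals seen at time 1. These columns satisfy (W1) exactly and have $\Gamma_{bb}\lesssim1/n$. We assign them to $u$. From now on $b,c\in\{1,\dots,B-1\}$.

**Step 1: single visits.** In this step use only individuals with at most $K^*=1+2\kappa^2K$ visits in $(0,1)$. By (V2) and Markov's inequality, the probability of having a visit in $I_b$ and exceeding this number is at most $K\eta/(2\kappa)$. By (V1), the number of retained individuals seen in $I_b$ is therefore $n_b\gtrsim nK\eta$.

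Define $w^0$ by (10). Its error in (W1) is at most $\eta$. If $n_{bc}$ of these individuals are seen in both $I_b$ and $I_c$, then
$$0\le\Gamma(w^0)_{bc}\le2n_{bc}/(n_bn_c).\tag{12}$$
Since $\sum_cn_{bc}\le K^*n_b$, the row sums, and hence the eigenvalues, are $O(1/(n\eta))$.

If $a=1/2$ or (V3a) holds, then $1/n\lesssim r^{1/a}$, and $v=w^0$ gives (11). Assume from now on that $a<1/2$ and (V3b) holds.

Choose $\epsilon\in(0,1/10]$ with $2a(1+3\epsilon)\le1-\epsilon$. Then
$$n^\epsilon/(nK)\le r^2 .\tag{13}$$
This is clear if $K\ge n^\epsilon$. Otherwise $N\le n^{1+3\epsilon}$, so $r^2\ge n^{\epsilon-1}$.

In particular $nK^2\eta^2\ge n^\epsilon$, and (V2) gives $n_{bc}\lesssim nK^2\eta^2$ for $b\ne c$. By (12),
$$\Gamma(w^0)_{bb}\lesssim1/(nK\eta),\qquad\Gamma(w^0)_{bc}\lesssim1/n\quad(b\ne c).\tag{14}$$

**Step 2: gaps.** Put
$$d_1=\lfloor1/(\kappa K\eta)\rfloor-1,\qquad d_0=1+\lceil\max(2\delta/\eta,\ d_1n^{-\epsilon})\rceil .$$
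For large $n$ we have $d_1n^{-\epsilon}\ge2$ and $4d_0\le d_1\le B/3$. Also $d_1/d_0\gtrsim\min\{1/(K\delta),n^\epsilon\}$. Hence $\log(d_1/d_0)\gtrsim\ell$.

Call $b$ and $c$ *linked* if $d_0\le|b-c|\le d_1$. For every $b$, each distance in this range occurs on at least one side. By (V3b), for linked $b,c$ there are $g_{bc}\gtrsim nK^2\eta^2$ individuals having a gap $G$ with one end in $I_b$ and the other in $I_c$. Put
$$e_i^{bc}=\operatorname{sign}(c-b)\,\mathbf 1_G/g_{bc}$$
for these individuals, and zero for the others. Then
$$\Big\|\sum_ie_i^{bc}-\big(\mathbf 1_{(t_b,2)}-\mathbf 1_{(t_c,2)}\big)\Big\|_{L^1}\le2\eta,\qquad\sum_i\|e_i^{bc}\|_{L^2}^2\lesssim\frac{|b-c|}{nK^2\eta}.\tag{15}$$

For a stochastic matrix $\mathsf P$ supported on linked pairs, define $e^{\mathsf P}_{ib}=\sum_c\mathsf P_{bc}e_i^{bc}$. Different unordered pairs use different gaps, and the gaps of one individual are disjoint. Therefore, for any vector $x$,
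$$\begin{aligned}x^\top\Gamma(e^{\mathsf P})x&=\sum_{b<c\text{ linked}}(x_b\mathsf P_{bc}-x_c\mathsf P_{cb})^2\sum_i\|e_i^{bc}\|_{L^2}^2\\&\lesssim\frac{\|x\|_2^2}{nK^2\eta}\max_b\sum_c\mathsf P_{bc}^2|b-c| .\end{aligned}\tag{16}$$

**Step 3: two gaps followed by a single visit.** On linked pairs, let the rows of $\mathsf P$ be proportional to $1/|b-c|$, and let the rows of $\mathsf R$ be uniform. Set
$$w_i=v_i+u_i,\qquad v_i=e_i^{\mathsf P},\qquad u_i=\mathsf Pe_i^{\mathsf R}+\mathsf P\mathsf Rw_i^0 .$$
The targets in (15) and (10) telescope, because $(\mathsf I-\mathsf P)+\mathsf P(\mathsf I-\mathsf R)+\mathsf P\mathsf R=\mathsf I$. The error in (W1) is at most $2\eta+2\eta+\eta$.

The normalising sum of each row of $\mathsf P$ is at least $\log(d_1/d_0)$. Thus $\sum_c\mathsf P_{bc}^2|b-c|\lesssim1/\ell$. By (16), the eigenvalues of $\Gamma(v)$ are $O(1/(N\eta))$. This suffices, since $1/N\le r^{1/a}$.

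The entries of $\mathsf R$ are $O(1/d_1)$, so by (16) the eigenvalues of $\Gamma(e^{\mathsf R})$ are $O(1/(nK^2\eta))$. Also $\sum_c\mathsf P_{bc}^2\le1/d_0\lesssim n^\epsilon K\eta$. By (13),
$$\Gamma(\mathsf Pe^{\mathsf R})_{bb}\lesssim n^\epsilon/(nK)\le r^2 .$$
Each row of $\mathsf P\mathsf R$ is a probability vector with entries $O(K\eta)$. By (14), $\Gamma(\mathsf P\mathsf Rw^0)_{bb}\lesssim1/n\le r^2$. This proves (11). ∎

*Proof of the upper bounds in Theorem 3.* Apply Lemma 1 to each half of the sample with $a=a_k$. With probability at least $1-2/n$ the selected $\eta$ is $O(r)$, and Theorem 1 applies. On the remaining event the error is at most 1, which adds at most $2/n$ to the mean squared error. When $k=2$ and $\alpha\ge1/4$, this gives the order $n^{-1/2}$, as required. ∎

### A.4 Lower Bounds

**Lemma 2 (Undetectable Perturbations).** *Assume (V1–V2). Let $I_1,\dots,I_B$ now be consecutive open intervals of length $h\ge1/n$ inside $[\theta,1-\theta]$, where $\theta>0$. Let $g_b(t,z)$ vanish for $t\notin I_b$, with $|g_b|\le1$ and $\int g_b\,dt=0$. Suppose that $f_0\ge1/4$, and that $f_0$ and all*
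$$f_\xi=f_0+\lambda\sum_b\xi_bg_b,\qquad\xi\in\{-1,1\}^B,$$
*belong to $\mathcal F_\alpha$. There is $c_0=c_0(\kappa,\theta)>0$ with the following property. If $\lambda^2Nh^3\sqrt B\le c_0$, and $|\mathrm C(f_\xi)-\mathrm C(f_0)|\ge2\sigma$ for at least half of the $\xi$, then $\mathcal R_\alpha\ge\sigma/\sqrt6$.*

*Proof.* For one individual, the product of the likelihood ratios of $f_\xi$ and $f_{\xi'}$ with respect to $f_0$ has mean $1+\lambda^2\xi^\top\Omega\xi'$ under $f_0$, where
$$\Omega_{bc}=\mathbb E\sum_{\text{gaps }G}\frac{\int_Gg_b(t,Z)\,dt\,\int_Gg_c(t,Z)\,dt}{\int_Gf_0(t\mid Z)\,dt}.$$
The integral $\int_Gg_b$ vanishes unless $G$ has an end in $I_b$. Each summand is at most $4\min(h,|G|)^2/|G|$ in absolute value.

For $\Omega_{bb}$, gaps of length at least $\theta/K$ contribute $O(Kh\cdot h^2K)$, by (V1). A shorter gap with an end in $I_b$ has visits in $(0,1)$ at both ends. By (V2), such gaps contribute at most a multiple of
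$$K^2h\int_{\delta\le s\le1/K}\frac{\min(h,s)^2}{s}\,ds\lesssim K^2h^3\ell .$$
For $b\neq c$, a contributing gap has one end in each interval, and its summand is $O(h/|b-c|)$. By (V2), $|\Omega_{bc}|\lesssim K^2h^3/|b-c|$.

Altogether $\|\Omega\|_F\lesssim K^2h^3\ell\sqrt B$. For small $c_0$, the matrix $\mathsf W=n\lambda^2\Omega$ therefore has $\|\mathsf W\|_F^2\le1/5$.

Let $\xi,\xi'$ be independent and uniform, and let $\zeta$ be an independent standard Gaussian vector. Using $\cosh x\le e^{x^2/2}$ twice, the mixture of the data laws satisfies
$$\begin{aligned}1+\chi^2&\le\mathbb Ee^{\xi^\top\mathsf W\xi'}\le\mathbb Ee^{\|\mathsf W\xi\|^2/2}=\mathbb Ee^{\zeta^\top\mathsf W\xi}\le\mathbb Ee^{\|\mathsf W\zeta\|^2/2}\\&=\det(\mathsf I-\mathsf W^2)^{-1/2}\le e^{1/5}.\end{aligned}$$
Its total variation distance from the law under $f_0$ is thus at most $1/4$.

Suppose an estimator errs by $\sigma$ or more with probability at most $p$ under every $f$. The event that it is strictly within $\sigma$ of $\mathrm C(f_0)$ has probability at least $1-p$ under $f_0$. It has probability at most $(1+p)/2$ under the mixture. Hence $p\ge1/6$, which proves the lemma. ∎

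We also use Fejér's lemma. If $\chi$ is bounded and 1-periodic and $\rho$ is integrable, then $\int\rho(t)\chi((t-s)/h)\,dt\to\int\rho\int_0^1\chi$ as $h\to0$, uniformly in $s$.

*Proof of the lower bound in Theorem 3(i).* The function $q_t(z,z')-q_t(z',z)$ is not almost everywhere zero, so its integral over some product set is non-zero. Thus there are a closed interval $I\subset(0,1)$ and indicator functions $\beta_1,\beta_2$ with
$$\int_I(\rho_{12}-\rho_{21})\,dt\ne0,\qquad\text{where }\rho_{jl}(t)=\mathbb E[q_t(Z,Z')\beta_j(Z)\beta_l(Z')].$$

Choose a non-zero smooth $\phi_1$ with compact support in $(0,1)$, and let $\phi_2=\phi_1'$. Scale them so that their first and second derivatives are bounded by $1/4$. Split $I$ into $B$ intervals $I_b$ of length $h$, with left ends $s_b$. Put
$$f_0=\tfrac12,\qquad g_b(t,z)=\sum_{j=1}^2\beta_j(z)\,\phi_j'\Big(\frac{t-s_b}h\Big),\qquad\lambda=c_1h^\alpha,\quad c_1\le\tfrac14 .$$
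The increments of $\sum_b\xi_bg_b$ are at most $\min(1,|t-s|/h)$, so every $f_\xi$ belongs to $\mathcal F_\alpha$.

On $I_b$ the survival function changes by $-\lambda h\xi_b\sum_j\beta_j(z)\phi_j((t-s_b)/h)$. Elsewhere it is unchanged, and so is $U(1)$. Write $U_f$ for the value of (1) under $f$. Since this is quadratic in $f$,
$$\tfrac12\big(U_{f_\xi}+U_{f_{-\xi}}\big)-U_{f_0}=-\lambda^2h\sum_{j,l}\sum_b\int_{I_b}\rho_{jl}(t)\,(\phi_j'\phi_l)\Big(\frac{t-s_b}h\Big)dt .\tag{17}$$
The right side does not depend on $\xi$.

We have $\int\phi_j'\phi_j=0$ and $\int\phi_1'\phi_2=-\int\phi_2'\phi_1>0$. By Fejér's lemma, the sum in (17) tends to
$$\int_0^1\phi_1'\phi_2\ \int_I(\rho_{12}-\rho_{21})\,dt\ne0 .$$
For small $h$, at least one member of every pair $\pm\xi$ therefore satisfies
$$|\mathrm C(f_\xi)-\mathrm C(f_0)|\gtrsim h^{1+2\alpha}.\tag{18}$$

Take $B=\lceil N^{2/(5+4\alpha)}\rceil$. For large $n$ we have $n\le N\le n^2$, so $h$ is small and $h\ge1/n$. Moreover $\lambda^2Nh^3\sqrt B\le c_1^2$. With $c_1^2\le c_0$, Lemma 2 gives $\mathcal R_\alpha\gtrsim N^{-(2+4\alpha)/(5+4\alpha)}$.

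For the term $n^{-1/2}$, fix one $B$ and one $\xi$ for which (17) is non-zero. Then $s\mapsto\mathrm C(f_0+s(f_\xi-f_0))$ is a non-constant polynomial on $[-1,1]$. Choose two values of $s$ at distance $c_2n^{-1/2}$, near a point where its derivative is non-zero. For small $c_2$, even the complete-data laws are within total variation $1/2$. The two-point bound of A.2 gives $\mathcal R_\alpha\gtrsim n^{-1/2}$. ∎

Inequality (18) does not use (V1–V3), and it proves the two remaining claims.

- If $I$ lies in an unvisited interval, all $f_\xi$ give the same data law as $f_0$. This completes the proof of Corollary 1.
- For the common grid of Section 3.2, take the $I_b$ to be the grid periods contained in $I$. The limit of the sum in (17) is unchanged, and the data laws again coincide. Thus $\mathcal R_0\gtrsim1/K$.

*Proof of the lower bound in Theorem 3(ii).* The term $n^{-1/2}$ follows from part (i). Since the model is abrupt, there are indicator functions $\beta_1,\beta_2$ with
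$$\gamma=\mathbb E[(q_{\tau+}-q_{\tau-})(Z,Z')\,\beta_1(Z)\beta_2(Z')]\ne0 .$$

Consider two candidates for $f_0$: the constant $1/2$, and the density equal to $\frac12+\frac14\beta_2(z)$ on $(0,1)$ and $\frac12-\frac14\beta_2(z)$ on $(1,2)$. With $\bar F_0$ the corresponding survival function, put
$$\rho(t)=\mathbb E[q_t(Z,Z')\,\beta_1(Z)\,\bar F_0(t\mid Z')].$$
The jumps of $\rho$ at $\tau$ under the two candidates differ by $\tau\gamma/4$. Choose a candidate for which the jump is non-zero.

Let $\phi$ be smooth with compact support in $(-1/2,1/2)$, with $\phi(0)\ne0$ and $|\phi'|,|\phi''|\le1/4$. Take
$$B=1,\qquad g_1(t,z)=\beta_1(z)\,\phi'\big((t-\tau)/h\big),\qquad\lambda=c_1h^\alpha .$$
Both perturbed densities belong to $\mathcal F_\alpha$, and $U(1)$ is unchanged. The survival function changes by $O(\lambda h)$ on an interval of length $h$. Hence
$$\begin{aligned}U_{f_0\pm\lambda g_1}-U_{f_0}&=\pm\lambda\int\phi'\Big(\frac{t-\tau}h\Big)\rho(t)\,dt+O(\lambda h^2)\\&=\pm\lambda h\big[\phi(0)\{\rho(\tau-)-\rho(\tau+)\}+o(1)\big].\end{aligned}$$
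For $h=N^{-1/(3+2\alpha)}$ we have $\lambda^2Nh^3=c_1^2$. With $c_1$ small, Lemma 2 gives $\mathcal R_\alpha\gtrsim h^{1+\alpha}=N^{-(1+\alpha)/(3+2\alpha)}$. ∎
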